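\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\quad}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\begin{document}

\begin{center}
\textbf{\Large Attaining the Cram\'er-Rao bound in quantile regressions\\[.3em]
with many regressors on a known domain}\\[1.5em]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract}
We study linear quantile regressions with $d=o(n)$ well-conditioned sub-Gaussian regressors. The model holds at every quantile level on a known covariate domain, over which the conditional densities are uniformly regular, with $s\ge2$ bounded derivatives. Neither sparsity nor homoskedasticity is assumed. If $d^2/n\to\infty$, we construct an estimator whose mean squared prediction error attains, at every fixed quantile level, the Cram\'er-Rao bound of the parametric model in which the conditional error distribution is known. It therefore beats the usual semiparametric efficiency bound, and the leading term of its Bahadur-Kiefer representation is the same at all levels. For bounded regressors, the condition $d^2/n\to\infty$ is also necessary for attaining the bound uniformly over the model, and the minimax squared error for the conditional density curve is of order $(d/n)[1+(n/d^2)^{1/(2s+1)}]$. Estimators that ignore the domain cannot achieve these gains uniformly when $d\ln n=o(n)$. The proofs rest on a bound for the Gaussian width of the polar of the support of a sub-Gaussian vector.

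\medskip
\noindent{\small\textbf{JEL classification numbers}\quad C14, C21, C55\\
\textbf{Keywords}\quad adaptive estimation, convolution-based smoothing, increasing dimension, minimax rate, quantile density.}

\section{Introduction}

A linear quantile regression (QR) with $d$ regressors has $d$ unknown functions where a mean regression has $d$ unknown numbers. This is what allows the model of Koenker and Bassett (1978) to describe an entire conditional distribution. We ask how much this flexibility costs when $d$ is large.

Fernandes, Guerre and Horta (2021), henceforth FGH, suggest that the cost is low. They smooth the QR objective function by convolution and differentiate the resulting estimator with respect to the quantile level. This gives estimators of the conditional quantile density function (qdf) and probability density function (pdf) with univariate rates, as well as the weights for a second step that attains the efficiency bound of Newey and Powell (1990). Their theory keeps $d$ fixed. It therefore does not say how the best possible density estimator depends on $d$, nor whether that bound remains the right benchmark as $d$ grows. Counting parameters suggests a squared error of order $(d/n)^{2s/(2s+1)}$ for a density with $s$ derivatives, and no change in the benchmark.

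We show that both guesses are wrong if the covariate domain is known. The model requires $\tau\mapsto x'\beta(\tau)$ to be a well-behaved quantile function for \emph{every} $x$ in the domain. This places no restriction on $\beta(1/2)$, but it confines the increments of $\beta(\cdot)$ to a multiple of the polar set of the domain. With few regressors, that set is much larger than the sampling noise and is asymptotically irrelevant. Once $d$ exceeds $\sqrt n$, projecting on it removes almost all of the noise.

Our results assume well-conditioned sub-Gaussian regressors, $d=o(n)$, and conditional densities that are uniformly regular over a known domain, with $s\ge2$ bounded derivatives. There are four contributions. First, we prove that the polar set is small for every such design, whatever the shape of the domain and the dependence among the regressors. Second, we show that, for bounded regressors, the minimax squared error for the pdf curve of FGH is of order
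\[
\frac dn\left[1+\Big(\frac n{d^2}\Big)^{1/(2s+1)}\right].
\]
If $d\ge\sqrt n$, the whole conditional density is thus estimable at the rate of least squares. Third, if $d^2/n\to\infty$, we construct an estimator of $\beta(\cdot)$ whose error is, to first order, that of an efficient parametric estimator which knows the possibly heteroskedastic error distribution. Its prediction risk attains the Cram\'er-Rao bound at every fixed level. With Gaussian errors, this divides the risk implied by the Newey-Powell bound by $1.57$ at the median and by $13.9$ at $\tau=0.99$. Fourth, for bounded regressors, we show that uniform attainment of the Cram\'er-Rao bound is possible only if $d^2/n\to\infty$.

Two qualifications apply. The gains concern Euclidean and prediction losses, and not a single coefficient chosen in advance. They also require knowledge of the domain: if $d\ln n=o(n)$, we prove that every estimator that ignores it obeys the lower bounds suggested by parameter counting, up to a logarithm for the density.

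Several strands of the literature are related. He and Shao (2000), Belloni et al.\ (2019) and He et al.\ (2023) analyze standard and smoothed QR in increasing dimension, with the usual level-by-level influence function. Our first step is a variant of the linearization in the last of these papers. For fixed $d$, Chen et al.\ (2017) derive efficient scores when the model holds at several or all levels. Pooling levels brings no gain there if the errors happen to be independent of the regressors. Parametric efficiency is classical if that independence is \emph{imposed}; see Bickel (1982) and Portnoy and Koenker (1989). Our last step borrows the optimal weighting of quantile levels from Koenker (1984) and Zhao and Xiao (2014). We do not impose common slopes, and any given slope may vary with the level by a nonvanishing amount.

The closest idea comes from work on quantile crossing. Bondell, Reich and Wang (2010) write noncrossing on a cube as an $\ell_1$-type constraint on slope increments, and show that imposing it has no first-order effect for fixed $d$. Yang and Tokdar (2017) parametrize noncrossing planes over convex domains. Szendrei, Bhattacharjee and Schaffer (2024) interpret the constraint as fused-lasso shrinkage and document gains by simulation. We are not aware of earlier minimax rates or efficiency results that exploit it in increasing dimension. To go beyond the cube, we rely on the mean-width estimate of Figiel and Tomczak-Jaegermann (1979) and Pisier (1989). Our use of interpolation residuals follows Donoho (1992), and bounding a projection error by a local Gaussian width is standard (Chatterjee, 2014).

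Section 2 describes the estimators, Section 3 states the assumptions and results, and Section 4 concludes. Appendix A proves the main results and Appendix B the intermediary lemmata.

\section{QR estimation on a known domain}

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$, where $X$ takes values in a known set $\cX\subset\{1\}\times\R^{d-1}$. The conditional quantile function is
\begin{equation}\label{model}
Q(\tau|x)=x'\beta(\tau),\qquad \tau\in(0,1),\ x\in\cX.
\end{equation}
Primes denote transposes and superscripts in parentheses denote derivatives. Let $F(\cdot|x)$ and $f(\cdot|x)$ be the conditional cdf and pdf, $q(\tau|x):=x'\beta^{(1)}(\tau)$ the qdf, and $\varphi(\tau|x):=1/q(\tau|x)=f(Q(\tau|x)|x)$. As in FGH, the pdf curve $\mathtt f(\tau|x):=(Q(\tau|x),\varphi(\tau|x))$ traces the graph of $f(\cdot|x)$.

We split $\beta(\cdot)$ into a location $\beta(1/2)$ and a shape $\gamma(\tau):=\beta(\tau)-\beta(1/2)$. The shape determines the conditional distribution of the error $Y-X'\beta(1/2)$. The domain enters the procedure through
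\[
\norm b_\cX:=\sup_{x\in\cX}|x'b|,\qquad \B:=\{b\in\R^d:\norm b_\cX\le1\}.
\]
For instance, $\B$ is the $\ell_1$ ball if $\cX=\{1\}\times[-1,1]^{d-1}$.

Fix an even integer $M\ge4$, and let $\cT_M:=[1/M,1-1/M]$ and $u_l:=l/M$. Divide the sample into two blocks of size $m:=\lfloor n/M\rfloor$ and a third block of size $n-2m$. Put
\[
\delta:=\sqrt{(d+\ln n)/n},\qquad h:=\delta^{2/3},\qquad \bar\jmath:=\min\{j\ge1:2^{-j}\le\delta^{5/9}\}.
\]
For $j\ge0$, let $\cG_j$ be the grid that cuts $\cT_M$ into $s2^j$ equal intervals, where $s$ is the smoothness index of Assumption Q below.

\subsection{A smoothed Newton step}

Let $k$ be a kernel, $k_h(z):=k(z/h)/h$ and $K(z):=\int_{-\infty}^zk$. On the second block, the smoothed objective function of FGH has gradient and Hessian
\[
\widehat S(b;t):=\frac1m\sum_iX_i\Big[K\Big(\frac{X_i'b-Y_i}h\Big)-t\Big],\qquad
\widehat H(b):=\frac1m\sum_iX_iX_i'\,k_h(X_i'b-Y_i).
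\]
For $t\in\cG:=\cG_{\bar\jmath}\cup\{u_1,\dots,u_{M-1}\}$, let $\tilde\beta(t)$ be the standard QR estimator on the first block, and set
\begin{equation}\label{newton}
\check\beta(t):=\tilde\beta(t)-\widehat H(\tilde\beta(t))^{-1}\widehat S(\tilde\beta(t);t),\qquad
\check q(t|x):=x'\widehat H(\tilde\beta(t))^{-1}\bar X.
\end{equation}
Here $\bar X$ is the mean of the second block, and the inverse of a singular matrix is set to zero. The second formula is the qdf estimator of FGH, evaluated at the pilot estimate.

\subsection{Shape and pdf curve estimation}

Cut $\cT_M$ into $2^j$ equal cells. Each contains $s+1$ points of $\cG_j$. Let $\Pi_jg$ be the continuous function that interpolates $g$ at these points by a polynomial of degree $s$ on each cell, and write $\Pi_jg=\sum_{t\in\cG_j}g(t)\ell_{j,t}$. Set $\Pi_{-1}g\equiv g(1/2)$ and $c_{j,t}(g):=g(t)-(\Pi_{j-1}g)(t)$. Since $\Pi_j\Pi_{j-1}=\Pi_{j-1}$,
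\begin{equation}\label{telescope}
\Pi_{\bar\jmath}\,g=g(1/2)+\sum_{j=0}^{\bar\jmath}\sum_{t\in\cG_j}c_{j,t}(g)\,\ell_{j,t}.
\end{equation}
Our assumptions will provide a constant $A=A(s,L,M)$ such that
\begin{equation}\label{radii}
\norm{c_{j,t}(\beta)}_\cX\le r_j:=A\,2^{-j(s+1)}.
\end{equation}
Let $\widehat c_{j,t}$ be the Euclidean projection of $c_{j,t}(\check\beta)$ on the convex set $r_j\B$. On a cube, this is soft thresholding. Let $\tilde\mu$ be the projection of $\tilde\beta(1/2)$ on the Euclidean ball of radius $L$, with $L$ as in Assumption Q. We define
\[
\widehat\gamma:=\sum_{j=0}^{\bar\jmath}\sum_{t\in\cG_j}\widehat c_{j,t}\,\ell_{j,t},\qquad
\bar\beta:=\tilde\mu+\widehat\gamma,\qquad
\widehat{\mathtt f}(\tau|x):=\Big(x'\bar\beta(\tau),\ \frac1{\max\{x'\widehat\gamma^{(1)}(\tau),1/L\}}\Big).
\]

\subsection{Efficient estimation of the location}

The last step treats the shape as known. Let $\widehat\varphi_l(x):=1/\max\{\check q(u_l|x),1/L\}$ for $0<l<M$, let $\widehat\varphi_0=\widehat\varphi_M=0$, and put
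\begin{equation}\label{weights}
\widehat a_l:=M(2\widehat\varphi_l-\widehat\varphi_{l-1}-\widehat\varphi_{l+1}),\qquad
\widehat I:=M\sum_{l=0}^{M-1}(\widehat\varphi_{l+1}-\widehat\varphi_l)^2.
\end{equation}
With sums in $i$ running over the third block, set
\begin{align*}
\widehat\Psi&:=\frac1{n-2m}\sum_iX_i\sum_{l=1}^{M-1}\widehat a_l(X_i)\big[u_l-\ind\big(Y_i\le X_i'\bar\beta(u_l)\big)\big],\\
\widehat J&:=\frac1{n-2m}\sum_iX_iX_i'\,\widehat I(X_i)+\frac1n\,\Id.
\end{align*}
The final estimator applies the same correction at every level:
\[
\widehat\beta(\tau):=\bar\beta(\tau)+\widehat J^{-1}\widehat\Psi,\qquad\tau\in\cT_M.
\]

\section{Asymptotic theory}

Throughout, $d=d_n=o(n)$. The domain, the distribution $F_X$ of $X$ and $\beta$ may all change with $n$. We write $\norm\cdot$ for the Euclidean and operator norms, $B_2$ for the Euclidean unit ball, $\Omega:=\E[XX']$ and $\norm b_\Omega^2:=b'\Omega b$. The set $\cT$ is a fixed compact subinterval of $(0,1)$ with positive length, and
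\[
\norm g_{1,\cT}^2:=\int_\cT\big(\norm{g(\tau)}^2+\norm{g^{(1)}(\tau)}^2\big)\,\mathrm d\tau.
\]
This norm dominates $\sup_\cT\norm{g}$ up to a constant that depends only on $\cT$. The Gaussian width of a set $T\subset\R^d$ is $w(T):=\E\sup_{b\in T}G'b$, with $G\sim\mathcal N(0,\Id)$. Finally, $\psi(y|x):=-f^{(1)}(y|x)/f(y|x)$ is the location score.

\subsection{Assumptions}

The constants $\kappa$, $s$ and $L$ below do not depend on $n$.

\head{Assumption X} The covariates satisfy
\begin{description}
\item[X1] $\Pr(X\in\cX)=1$ and, for every unit vector $v$, $\E(v'X)^2\ge1/\kappa$ and $\E\exp[(v'X)^2/\kappa]\le2$.
\item[X2] $\norm x^2\le\kappa d$ for every $x\in\cX$.
\end{description}

\head{Assumption Q} We have $\norm{\beta(1/2)}\le L$. For every $x\in\cX$, $x'\beta(\cdot)$ is the quantile function of a density $f(\cdot|x)$ that is positive on $\R$ and satisfies
\begin{description}
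\item[Q1] $\varphi(\tau|x)\ge[\tau(1-\tau)]^L$ for all $\tau\in(0,1)$.
\item[Q2] $f(\cdot|x)$ has $s\ge2$ continuous derivatives, with $|f^{(j)}(\cdot|x)|\le L$ for $j=0,\dots,s$.
\item[Q3] $\int|\psi(y|x)|^3f(y|x)\,\mathrm dy\le L$.
\end{description}

\head{Assumption K} The kernel is continuous and supported on $[-1,1]$, with $\int k(z)\,\mathrm dz=1$ and $\int zk(z)\,\mathrm dz=\int z^2k(z)\,\mathrm dz=0$.

\medskip
Assumption X1 is the usual design condition in increasing dimension. We need X2, which holds for uniformly bounded regressors, only for lower bounds. Both hold for an intercept together with independent, centered, uniformly bounded regressors whose variances stay away from zero. Assumptions Q1 and Q2 are versions of the conditions in FGH with constants that are free of the dimension, and Q3 controls the Fisher information in the tails.

Since $q=1/f(Q)$, repeated differentiation gives
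\begin{equation}\label{smooth}
\sup_{\tau\in\cT}\norm{\beta^{(j)}(\tau)}_\cX\le C(s,L,\cT),\qquad j=1,\dots,s+1.
\end{equation}
Applying the Lagrange error bound to each $x'\beta(\cdot)$ on $\cT_M$ then yields \eqref{radii}. The case $j=1$ of \eqref{smooth} is essentially noncrossing: if $\cX$ is symmetric about $x_0$, then $q\ge0$ on $\cX$ already forces $\norm{\beta^{(1)}(\tau)}_\cX\le2x_0'\beta^{(1)}(\tau)$.

Let $\cB_L$ be the set of all $\beta$ satisfying Assumption Q. By an \emph{interior location model} we mean $\beta_0(\tau)=(Q_0(\tau),0,\dots,0)'$, with $Q_0$ free of $n$ and $\beta_0\in\cB_{L_0}$ for some $L_0<L$. We write $\varphi_0:=1/Q_0^{(1)}$ and denote the Fisher information of its error distribution by $I_0$. We take $L$ large enough for such a model to exist, say with Gaussian errors. All upper bounds below depend on $(F_X,\cX)$ only through $\kappa$.

\subsection{The size of the polar set}

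The set $\B$ contains vectors of length of order one, so that its diameter is not small. Our first result shows that it is nonetheless thin.

\head{Theorem 1} \emph{Under Assumption X1, there is a constant $C=C(\kappa)$ such that, for all $d$ and all $r$ with $\nu:=r\sqrt d\ge2$,}
\[
w(\B\cap rB_2)\le C\,\nu^{2/3}(\ln\nu)^{1/3}.
\]

The ball $rB_2$ has width of order $\nu$. Intersecting with $\B$ thus removes all but a vanishing fraction of it as soon as $\nu\to\infty$. The sampling error of a QR estimator has length $r\asymp\sqrt{d/n}$, for which $\nu\asymp d/\sqrt n$. This explains the threshold in the results that follow.

\subsection{Minimax rate for the pdf curve}

We measure the risk of a pdf curve estimator by
\[
\mathcal R(\widehat{\mathtt f},\beta):=\E\int_\cT\int\norm{\widehat{\mathtt f}(\tau|x)-\mathtt f(\tau|x)}^2\,\mathrm dF_X(x)\,\mathrm d\tau.
\]

\head{Theorem 2} \emph{Let Assumptions X1 and K hold, and fix $M$ with $\cT\subset\cT_M$. For $n$ large enough,}
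\begin{equation}\label{shape}
\sup_{\beta\in\cB_L}\E\norm{\widehat\gamma-\gamma}_{1,\cT_M}^2\le C\,\frac dn\,\min\Big\{\Big(\frac n{d^2}\Big)^{1/(2s+1)},\Big(\frac n{d^2}\Big)^{2/9}\Big\}+C\delta^{20/9},
\end{equation}
\emph{where $\delta^{20/9}=o(d/n)$, and}
\begin{equation}\label{rate}
\sup_{\beta\in\cB_L}\mathcal R(\widehat{\mathtt f},\beta)\le C\,\frac dn\Big[1+\Big(\frac n{d^2}\Big)^{1/(2s+1)}\Big].
\end{equation}
\emph{If X2 also holds, the maximal risk over $\cB_L$ of every estimator is at least a positive constant times the right-hand side of \eqref{rate}.}

\medskip
For fixed $d$, this is the univariate rate $n^{-2s/(2s+1)}$. For $d\le\sqrt n$, the dimension enters through the factor $d^{(2s-1)/(2s+1)}$. For $d\ge\sqrt n$, the rate is $d/n$ whatever the value of $s\ge2$. If $d^2/n\to\infty$, then \eqref{shape} is $o(d/n)$. The qdf, which is a derivative, is then estimable \emph{more} accurately than the conditional median.

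\subsection{Bahadur-Kiefer representation and efficiency}

If the shape were known, \eqref{model} would be a parametric model for $\beta(1/2)$. Its information matrix and the first-order error of an efficient estimator would be
\[
J:=\E\big[XX'\psi^2(Y|X)\big],\qquad Z_n:=J^{-1}\frac1n\sum_{i=1}^nX_i\,\psi(Y_i|X_i).
\]
The corresponding Cram\'er-Rao bound for the prediction risk is $\E\norm{Z_n}_\Omega^2=\tr(\Omega J^{-1})/n\asymp d/n$.

\head{Theorem 3} \emph{Let Assumptions X1 and K hold, with $d/n\to0$ and $d^2/n\to\infty$. If $M=M_n$ diverges slowly enough, at a rate that depends only on $(\kappa,s,L,k)$ and the sequence $d_n$, then}
\begin{equation}\label{bk}
\widehat\beta(\tau)-\beta(\tau)=Z_n+\varrho_n(\tau),\qquad\sup_{\beta\in\cB_L}\E\norm{\varrho_n}_{1,\cT}^2=o(d/n),
\end{equation}
\emph{and $\norm{\widehat J-J}=o_p(1)$ uniformly over $\cB_L$. In particular, uniformly in $\beta\in\cB_L$ and $\tau\in\cT$,}
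\[
\E\norm{\widehat\beta(\tau)-\beta(\tau)}_\Omega^2=[1+o(1)]\,\frac{\tr(\Omega J^{-1})}n.
\]

The proof also shows that a fixed, large $M$ makes $\limsup_n(n/d)\sup_\beta\E\norm{\varrho_n}_{1,\cT}^2$ as small as desired. The leading term in \eqref{bk} does not depend on $\tau$, so that every fixed quantile is estimated as precisely as the median.

To compare with the usual benchmark, note that $\psi(Q(u|x)|x)=-\varphi^{(1)}(u|x)$. Also, $\varphi(\cdot|x)$ vanishes at $0$ and $1$ because $f(\cdot|x)$ is Lipschitz and integrable. The Cauchy-Schwarz inequality on $(0,\tau)$ and on $(\tau,1)$ gives
\begin{equation}\label{tent}
I(x):=\int_0^1\varphi^{(1)}(u|x)^2\,\mathrm du>\frac{\varphi^2(\tau|x)}{\tau(1-\tau)}.
\end{equation}
The inequality is strict because equality would require a kink at $\tau$. Hence $J^{-1}$ is strictly smaller than the Newey-Powell bound $\tau(1-\tau)\E[XX'\varphi^2(\tau|X)]^{-1}$. In a location model, the ratio is $\tau(1-\tau)I_0/\varphi_0^2(\tau)$. For Gaussian errors, it equals $1.57$, $2.92$ and $13.9$ at $\tau=0.5$, $0.9$ and $0.99$, respectively.

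The next result shows that both the constant and the threshold in Theorem 3 are sharp. With the infimum taken over all estimators, let
\[
\Gamma_n(\tau):=\inf_{\widehat b}\sup_{\beta\in\cB_L}\frac{n\,\E\norm{\widehat b-\beta(\tau)}_\Omega^2}{\tr(\Omega J^{-1})},
\]
where $J$ is evaluated at $\beta$.

\head{Theorem 4} \emph{Let Assumption X1 hold, $d/n\to0$ and $\tau\in(0,1)$.}
\begin{description}
\item[(a)] \emph{$\liminf\Gamma_n(\tau)\ge1$. This remains true if the supremum runs only over the constant shifts of a given sequence in $\cB_{L_0}$, $L_0<L$.}
\item[(b)] \emph{Under X2, $\Gamma_n(\tau)\to1$ if and only if $d^2/n\to\infty$.}
\item[(c)] \emph{Under X2, if $d^2/n\to0$, then $\liminf\Gamma_n(\tau)\ge\tau(1-\tau)I_0/\varphi_0^2(\tau)$ for every interior location model.}
\end{description}

The proof of (c) uses only alternatives at distance $O(\sqrt{d/n})$ from the location model. Near that model, the classical QR variance is therefore a valid lower bound if $d=o(\sqrt n)$, and ceases to be one if $d/\sqrt n\to\infty$.

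\subsection{Inference}

The remainder in \eqref{bk} may matter in a given direction, but it is negligible in a typical one. This yields a confidence band for the conditional quantile function of a new individual.

\head{Corollary 1} \emph{In the setting of Theorem 3, let $X_0\sim F_X$ be independent of the sample, with $d/\norm{X_0}^2=O_p(1)$. Let $z$ be the $1-\alpha/2$ standard normal quantile. Then, uniformly over $\cB_L$,}
\[
\Pr\Big(\big|X_0'\widehat\beta(\tau)-Q(\tau|X_0)\big|\le z\sqrt{X_0'\widehat J^{-1}X_0/n}\ \text{ for all }\tau\in\cT\Big)\to1-\alpha.
\]

The probability is over both the sample and $X_0$. The band has constant width and is simultaneous in $\tau$, although it uses the pointwise critical value.

\subsection{The role of the domain}

Let $\mathcal P_n$ be the set of distributions of $(Y,X)$ that satisfy Assumptions X and Q for some domain. Given the domain, the upper bounds of Theorems 2 and 3 hold uniformly over $\mathcal P_n$. The standard, smoothed and weighted QR estimators do not use the domain, and so the following result applies to them for any kernel and bandwidth.

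\head{Proposition 1} \emph{Let $\kappa\ge4$ and $d\ln n=o(n)$. For all estimators $\widehat b$ and $\tilde{\mathtt f}$ that are functions of the data alone, all $\tau\in(0,1)$ and every interior location model,}
\[
\liminf_n\ \sup_{\mathcal P_n}\frac{n\,\E\norm{\widehat b-\beta(\tau)}_\Omega^2}{\tr(\Omega J^{-1})}\ge\frac{\tau(1-\tau)I_0}{\varphi_0^2(\tau)},
\qquad
\sup_{\mathcal P_n}\mathcal R(\tilde{\mathtt f},\beta)\ge c\,\frac dn\Big(\frac n{d\ln n}\Big)^{1/(2s+1)},
\]
\emph{the latter for some $c>0$ and $n$ large enough.}

\medskip
For $s=2$ and $d\asymp\sqrt n$, for example, knowing the domain lowers the worst-case pdf risk from at least $cn^{-2/5}(\ln n)^{-1/5}$ to $Cn^{-1/2}$.

\section{Concluding remarks}

Under Assumptions X and Q, the linear QR model changes character at $d\asymp\sqrt n$. Below this threshold, the usual semiparametric limits apply near location models. Above it, and as long as $d=o(n)$, its prediction risk is to first order that of a model with $d$ parameters. There is also a caution in this result. Linearity at all levels over an entire high-dimensional domain is a strong restriction, and the gains depend on its validity at covariate values that the sample never visits.

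Several questions remain. Our estimator takes $s$ and $L$ as known, we do not give a data-driven choice of $M$, and we have not examined finite-sample performance. Above the threshold, \eqref{shape} is only an upper bound for the qdf alone, and we do not claim that the exponent in Theorem 1 is optimal. Finally, the exact constants for $d\asymp\sqrt n$ and $d\asymp n$ are left open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{Journal of Econometrics} 213, 4--29.

Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10, 647--671.

Bondell, H. D., Reich, B. J. and Wang, H. (2010). Noncrossing quantile regression curve estimation. \emph{Biometrika} 97, 825--838.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Annals of Statistics} 42, 2340--2381.

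Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Donoho, D. L. (1992). Interpolating wavelet transforms. Technical report, Stanford University.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. \emph{Journal of Business \& Economic Statistics} 39, 338--357. arXiv:1905.08535.

Figiel, T. and Tomczak-Jaegermann, N. (1979). Projections onto Hilbertian subspaces of Banach spaces. \emph{Israel Journal of Mathematics} 33, 155--171.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli} 1, 59--79.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{Journal of Econometrics} 232, 367--388.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{Journal of Multivariate Analysis} 73, 120--135.

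Koenker, R. (1984). A note on L-estimates for linear models. \emph{Statistics \& Probability Letters} 2, 323--325.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Newey, W. K. and Powell, J. L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. \emph{Econometric Theory} 6, 295--317.

Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

Portnoy, S. and Koenker, R. (1989). Adaptive L-estimation for linear models. \emph{Annals of Statistics} 17, 362--381.

Szendrei, T., Bhattacharjee, A. and Schaffer, M. E. (2024). Fused LASSO as non-crossing quantile regression. arXiv:2403.14036.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

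Yang, Y. and Tokdar, S. T. (2017). Joint estimation of quantile planes over arbitrary predictor spaces. \emph{Journal of the American Statistical Association} 112, 1107--1120.

Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. \emph{Econometric Theory} 30, 1272--1314.
\par}

\appendix
\section{Proofs of main results}

Constants $c,C>0$ may change between occurrences. They never depend on $n$, $d$, $\cX$, $F_X$ or the true $\beta$, but they may depend on $M$ unless we say otherwise. We take $n$ large enough whenever needed. Assumption X1 implies that the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$, that $\norm b\le\sqrt\kappa\,\norm b_\cX$, that $\E|v'X|^p\le(Cp)^{p/2}\norm v^p$ for $p\ge1$, and that $\E\norm X^4\le Cd^2$. The rank $U:=F(Y|X)$ is uniform and independent of $X$.

We use the following published results, in which $c$ and $C$ are absolute constants.
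\begin{description}
\item[(R1)] \emph{Mean-width estimate} (Pisier, 1989, Chapters 2 and 3). If $T$ is a symmetric convex body with $aB_2\subset T\subset\nu aB_2$ for some $a>0$, and $T^\circ$ is its polar, there is an invertible $\Lambda$ with $w(\Lambda T^\circ)\,w((\Lambda')^{-1}T)\le Cd\ln(1+\nu)$. By polar decomposition and rotation invariance, $\Lambda$ can be taken symmetric positive definite.
\item[(R2)] \emph{Gaussian comparison} (Vershynin, 2018, Chapter 7). We have $w(\Lambda T)\le\norm\Lambda w(T)$. If $T$ contains $N$ points at mutual distances at least $a$, then $w(T)\ge ca\sqrt{\ln N}$.
\item[(R3)] \emph{Talagrand's comparison inequality} (Vershynin, 2018, Section 8.6). If $\E\exp[(v'V)^2/\sigma^2]\le2$ for all unit $v$, then $\E\sup_{b\in T}(b'V)^2\le C\sigma^2w^2(T)$ for every compact symmetric $T$.
\item[(R4)] \emph{Van Trees inequality} (Gill and Levit, 1995). Consider $n$ independent observations from positive densities that are continuously differentiable in $\theta\in\prod_i[-a_i,a_i]$, with centered score $\mathsf s_\theta$. Under the prior density $\prod_ia_i^{-1}\cos^2(\pi\theta_i/(2a_i))$, every estimator of $\lambda'\theta$ has Bayes mean squared error at least
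\[
\Big[n\sup_\theta\E_\theta(v'\mathsf s_\theta)^2+\pi^2\sum_iv_i^2/a_i^2\Big]^{-1}\qquad\text{whenever }v'\lambda=1.
\]
\end{description}

\subsection{The polar set}

\head{Proof of Theorem 1} Let $T:=\B\cap rB_2$, $T_1:=T+d^{-1/2}B_2$ and $\cK:=T_1^\circ$. We first show that every orthogonal projection $P$ of rank $p\ge1$ satisfies
\begin{equation}\label{wide}
w(P\cK)\ge cp.
\end{equation}
We have $\E\norm{PX}^2\ge p/\kappa$ and $\E\norm{PX}^4\le Cp^2$. With $a:=(2\kappa)^{-1/2}$, the Paley-Zygmund inequality gives $\Pr(\norm{PX}\ge a\sqrt p)\ge2c_0$ for some $c_0=c_0(\kappa)>0$. By Markov's inequality, $\Pr(\norm X>C_0\sqrt d)\le c_0$ for some $C_0=C_0(\kappa)$. Hence $PX$ belongs with probability at least $c_0$ to
\[
S:=\{Px:\ x\in\cX,\ \norm x\le C_0\sqrt d,\ \norm{Px}\ge a\sqrt p\}.
\]
Every $x$ in this definition has $\sup_{b\in T_1}|x'b|\le1+C_0$, so that $S\subset(1+C_0)P\cK$.

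If $z\in S$ and $\norm{PX-z}\le a\sqrt p/2$, then $X'z/\norm z\ge a\sqrt p/2$. By X1, this has probability at most $2e^{-cp}$. The balls of radius $a\sqrt p/2$ around a maximal $(a\sqrt p/2)$-separated subset of $S$ cover $S$. This subset thus has at least $c_0e^{cp}/2$ points, and (R2) gives \eqref{wide} for $p\ge p_0(\kappa)$. For $p<p_0$, it suffices that $P\cK$ contains a pair $\pm z/(1+C_0)$ with $\norm z\ge a$.

Next, $d^{-1/2}B_2\subset T_1\subset(1+\nu)d^{-1/2}B_2$. By (R1), there is a positive definite $\Lambda$ with $w(\Lambda\cK)\,w(\Lambda^{-1}T_1)\le Cd\ln\nu$. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues, and let $P$ project on the first $p$ eigenvectors. Then $\norm{P\Lambda^{-1}}=1/\lambda_p$ and $\norm{(\Id-P)\Lambda}\le\lambda_p$, so that (R2) gives
\[
w(P\cK)\,w\big((\Id-P)T_1\big)\le w(\Lambda\cK)\,w(\Lambda^{-1}T_1)\le Cd\ln\nu.
\]
Since $T\subset T_1$ and $T\subset\min\{r,\sqrt\kappa\}B_2$, it follows from \eqref{wide} that
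\[
w(T)\le w(PT)+w\big((\Id-P)T_1\big)\le\min\{r,\sqrt\kappa\}\sqrt p+\frac{Cd\ln\nu}p.
\]
Take $p=\lceil d(\ln\nu/\nu)^{2/3}\rceil\le d$. The right-hand side is then at most $\sqrt\kappa+C\nu^{2/3}(\ln\nu)^{1/3}$, which proves the claim as $\nu\ge2$.\done

\subsection{Upper bounds for the shape and the pdf curve}

Let $D(t):=\E[XX'\varphi(t|X)]$, whose eigenvalues lie in $[c,C]$ for $t\in\cT_M$. Define
\[
S(b;t):=\E\widehat S(b;t),\qquad W(t):=\widehat S(\beta(t);t)-S(\beta(t);t),\qquad\xi(t):=-D^{-1}(t)W(t).
\]
The next three lemmata hold under Assumptions X1, Q and K, and are proved in Appendix B.

\head{Lemma 1} \emph{There is an event $\cE$, determined by the first two blocks, with $\Pr(\cE^c)\le n^{-10}$ and such that, for all $t\in\cG$,}
\begin{description}
\item[(i)] \emph{on $\cE$, $\norm{\tilde\beta(t)-\beta(t)}\le C\delta$ and $\norm{\widehat H(\tilde\beta(t))^{-1}\bar X-\beta^{(1)}(t)}\le Ch$;}
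\item[(ii)] \emph{$\E\big[\norm{\check\beta(t)-\beta(t)-\xi(t)}^2\,\ind(\cE)\big]\le C\delta^{10/3}$.}
\end{description}

\head{Lemma 2} \emph{If $h\le a\le1$ and $t_1,t_2\in\cT_M$ satisfy $|t_1-t_2|\le a$, then, for every compact symmetric $T$,}
\[
\E\sup_{b\in T}\big(b'[\xi(t_1)-\xi(t_2)]\big)^2\le C\,\frac an\,w^2(T).
\]

\head{Lemma 3} \emph{Suppose that $\E\sup_{b\in T}(b'V)^2\le\sigma^2w^2(T)$ for every compact symmetric $T$. If $b_0\in r\B$ and $\widehat b$ is the projection of $b_0+V$ on $r\B$, then}
\[
\E\norm{\widehat b-b_0}^2\le C\sigma^2d\,\min\big\{1,\,[r/(\sigma d)]^{4/9}\big\}.
\]

\head{Proof of the upper bounds in Theorem 2} Interpolation reproduces constants. Hence $c_{j,t}(\xi)$ is a combination, with bounded coefficients, of at most $s+1$ differences $\xi(t)-\xi(t_1)$ with $|t-t_1|\le\min\{1,2^{1-j}\}$. For $j\le\bar\jmath$, we have $2^{1-j}\ge\delta^{5/9}\ge h$. By Lemma 2, $V=c_{j,t}(\xi)$ satisfies the hypothesis of Lemma 3 with $\sigma^2=C2^{-j}/n$.

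We apply Lemma 3 with $b_0=c_{j,t}(\beta)$ and $r=r_j$. Projections are 1-Lipschitz, so that Lemma 1(ii) bounds, on $\cE$, the effect of replacing $c_{j,t}(\beta+\xi)$ by $c_{j,t}(\check\beta)$. On $\cE^c$, the error is at most the diameter of $r_j\B$, which is bounded. Writing $\chi:=n/d^2$, we obtain
\[
\E\norm{\widehat c_{j,t}-c_{j,t}(\beta)}^2\le C\,2^{-j}\,\frac dn\,\min\big\{1,(\chi2^{-j(2s+1)})^{2/9}\big\}+C\delta^{10/3}.
\]
At most $s+1$ of the functions $\ell_{j,t}$ are nonzero on a cell. Each is supported on at most two cells, is bounded, and has a derivative bounded by $C2^j$. Thus $\norm{\sum_tz_t\ell_{j,t}}_{1,\cT_M}^2\le C2^j\sum_t\norm{z_t}^2$ for any vectors $z_t$. As $\cG_j$ has $s2^j+1$ points,
\[
\E\Big\Vert\sum_{t\in\cG_j}[\widehat c_{j,t}-c_{j,t}(\beta)]\ell_{j,t}\Big\Vert_{1,\cT_M}^2\le C\,\frac dn\,2^j\min\big\{1,(\chi2^{-j(2s+1)})^{2/9}\big\}+C4^j\delta^{10/3}.
\]
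We sum over $j$ by Minkowski's inequality. The first term increases geometrically while $2^{j(2s+1)}\le\chi$. It decreases geometrically afterwards, because $2(2s+1)/9\ge10/9$. Its total contribution is therefore at most $C(d/n)\chi^{1/(2s+1)}$ if $\chi\ge1$, and $C(d/n)\chi^{2/9}$ if $\chi<1$. The second term contributes $C4^{\bar\jmath}\delta^{10/3}\le C\delta^{20/9}$. By \eqref{smooth} and $\norm\cdot\le\sqrt\kappa\norm\cdot_\cX$, the interpolation error satisfies $\norm{\Pi_{\bar\jmath}\beta-\beta}_{1,\cT_M}^2\le C4^{-s\bar\jmath}\le C\delta^{20/9}$. In view of \eqref{telescope}, this proves \eqref{shape}. Note that
\[
\delta^{20/9}\le C(d/n)^{10/9}+C(\ln n/n)^{10/9}=o(d/n).
\]

Lemma 1(i) and $\norm{\tilde\mu}\le L$ give $\E\norm{\tilde\mu-\beta(1/2)}^2\le C\delta^2$. This is bounded by the right-hand side of \eqref{rate}, which exceeds multiples of both $d/n$ and $n^{-2s/(2s+1)}$. Finally, $q\ge1/L$, so that the second coordinate of $\widehat{\mathtt f}-\mathtt f$ is at most $L^2|x'(\widehat\gamma^{(1)}-\gamma^{(1)})|$ in absolute value. Now \eqref{rate} follows from \eqref{shape} and $\norm\Omega\le\kappa$.\done

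\subsection{Bahadur-Kiefer representation and inference}

\head{Proof of Theorem 3} Here $\delta^2\asymp d/n$, and \eqref{shape} is $o(d/n)$ for each fixed $M$.

\emph{Step 1: the discretized score.} Define $a_l$ and $I_M$ as in \eqref{weights}, with $\varphi_l(x):=\varphi(u_l|x)$ in place of $\widehat\varphi_l(x)$. Summation by parts gives $\sum_la_l\varphi_l=I_M$. Let
\[
\psi_M(u|x):=\sum_{l=1}^{M-1}a_l(x)[u_l-\ind(u\le u_l)].
\]
This step function has mean zero and jumps by $a_l$ at $u_l$. The function equal to $-M(\varphi_{l+1}-\varphi_l)$ on $(u_l,u_{l+1}]$ has the same properties, and so the two coincide. In other words, $\psi_M$ is the cell-by-cell average of $-\varphi^{(1)}$. Consequently,
\[
0\le I(x)-I_M(x)=\E\big[\{\psi(Y|X)-\psi_M(U|X)\}^2\,\big|\,X=x\big]\le\epsilon_M,
\]
where $\epsilon_M$ denotes the supremum over all densities satisfying Q1 to Q3. Fix $a\in(0,1/4)$. As $\varphi^{(2)}$ is uniformly bounded on $[a,1-a]$, the cells inside this interval contribute at most $C(a,L)/M^2$. By Q3 and H\"older's inequality, the others contribute at most $L^{2/3}(2a+2/M)^{1/3}$. Hence $\epsilon_M\to0$.

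Let $J_M:=\E[XX'I_M(X)]$. Since $M$ is even, $4\varphi^2(1/2|x)\le I_M(x)\le I(x)\le L^{2/3}$. The eigenvalues of $J_M$ and $J$ are thus bounded away from zero and infinity uniformly in $M$, and $\norm{J-J_M}\le\kappa\epsilon_M$. Let $\Psi_M$ be the average of $X_i\psi_M(U_i|X_i)$ over the third block. We replace in turn $J_M$ by $J$, $\psi_M$ by $\psi$, and the third block by the full sample. All summands are centered given $X_i$, and $1/(n-2m)-1/n\le4/(nM)$. Therefore
\begin{equation}\label{discrete}
\E\norm{J_M^{-1}\Psi_M-Z_n}^2\le C_*(\epsilon_M+1/M)\,d/n,
\end{equation}
with $C_*$ free of $M$.

\emph{Step 2: expansion for fixed $M$.} Write $\Delta:=\tilde\mu-\beta(1/2)$, $\rho_l:=\widehat\gamma(u_l)-\gamma(u_l)$ and $\Delta_l:=\Delta+\rho_l=\bar\beta(u_l)-\beta(u_l)$. By \eqref{shape}, $\E\norm{\rho_l}^2=o(d/n)$. Also $\norm{\rho_l}\le C$ always, since $\sum_jr_j\le C$. On $\cE$, Lemma 1(i) gives $\norm\Delta\le C\delta$ and
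\begin{equation}\label{wts}
|\widehat a_l(x)-a_l(x)|+|\widehat I(x)-I_M(x)|\le C\sum_{i=1}^{M-1}|x'v_i|,\qquad\norm{v_i}\le Ch,
\end{equation}
for vectors $v_i$ determined by the first two blocks. The functions $\widehat a_l$ and $\widehat I$ are always bounded by $C$.

Let $\E_3$ denote expectation given the first two blocks. By Q2,
\[
F(x'\bar\beta(u_l)|x)=u_l+\varphi_l(x)\,x'\Delta_l+O\big((x'\Delta_l)^2\big).
\]
Using \eqref{wts} and the third moments of linear forms in $X$, we find that, on $\cE$,
\[
\norm{\E_3\widehat\Psi+J_M\Delta}\le Ch\norm\Delta+C\sum_l\big(\norm{\rho_l}+\norm{\Delta_l}^2\big)\le Ch\delta+C\sum_l\norm{\rho_l}.
\]
Given $X$, the indicators $\ind(Y\le X'\bar\beta(u_l))$ and $\ind(U\le u_l)$ differ with probability at most $L|X'\Delta_l|$. Hence, on $\cE$,
\[
\E_3\norm{\widehat\Psi-\E_3\widehat\Psi-\Psi_M}^2\le\frac Cn\sum_l\E_3\Big[\norm X^2\big\{(X'v_l)^2+|X'\Delta_l|\big\}\Big]\le C\,\frac dn\Big(h^2+\sum_l\norm{\Delta_l}\Big).
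\]
The last two bounds give
\begin{equation}\label{score}
\E\big[\norm{\widehat\Psi+J_M\Delta-\Psi_M}^2\ind(\cE)\big]=o(d/n),\qquad\E\big[\norm{\widehat\Psi}^2\ind(\cE)\big]\le Cd/n.
\end{equation}

By \eqref{wts} and the deviation bound \eqref{bern} of Appendix B, applied to the third block with $a=1$, we have $\norm{\widehat J-J_M}\le Ch$ on an event $\cE_1\subset\cE$ with $\Pr(\cE_1^c)\le2n^{-10}$. Together with \eqref{score}, this yields
\[
\E\big[\norm{\Delta+\widehat J^{-1}\widehat\Psi-J_M^{-1}\Psi_M}^2\ind(\cE_1)\big]=o(d/n).
\]
We always have $\norm{\widehat J^{-1}}\le n$ and $\norm\Delta\le2L$, while $\norm{\widehat\Psi}$ and $\norm{\Psi_M}$ have fourth moments at most $Cd^2$. By the Cauchy-Schwarz inequality, $\cE_1^c$ contributes at most $Cn^2d\,n^{-5}=o(d/n)$. Since $\widehat\beta-\beta=(\widehat\gamma-\gamma)+\Delta+\widehat J^{-1}\widehat\Psi$, we conclude from \eqref{shape} and \eqref{discrete} that
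\[
\limsup_n\ \frac nd\sup_{\beta\in\cB_L}\E\norm{\widehat\beta-\beta-Z_n}_{1,\cT_M}^2\le C_*(\epsilon_M+1/M).
\]

\emph{Step 3: letting $M$ grow.} Choose an increasing sequence $n_M$ such that, for $n\ge n_M$, the normalized risk above is at most $2C_*(\epsilon_M+1/M)$ and $\Pr(\norm{\widehat J-J_M}>1/M)\le1/M$ for all $\beta\in\cB_L$. Any $M_n\to\infty$ with $n_{M_n}\le n$ then gives \eqref{bk} and the consistency of $\widehat J$. The risk formula follows from the triangle inequality.\done

\head{Proof of Corollary 1} By independence and \eqref{bk},
\[
\E\sup_{\tau\in\cT}[X_0'\varrho_n(\tau)]^2\le C\,\E\norm{X_0'\varrho_n}_{1,\cT}^2\le C\,\E\norm{\varrho_n}_{1,\cT}^2=o(d/n).
\]
The remainder is thus $o_p(\sigma_0)$, where $\sigma_0^2:=X_0'J^{-1}X_0/n\ge c\norm{X_0}^2/n$. Given $X_0$, the variable $X_0'Z_n$ is a centered iid average with variance $\sigma_0^2$. By X1 and Q3, its summands have bounded standardized third moments. The Berry-Esseen theorem gives $X_0'Z_n/\sigma_0\to\mathcal N(0,1)$ uniformly. Replacing $J$ by $\widehat J$ multiplies $\sigma_0$ by $1+o_p(1)$.\done

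\subsection{Lower bounds}

Let $\beta_0$ be an interior location model and $\tilde x:=\Omega^{-1/2}x$. Under X2, $\norm{\tilde x}\le\kappa\sqrt d$ on $\cX$. We use submodels with parameter $\theta=(\mu,b_1,\dots,b_N)$ and
\begin{equation}\label{sub}
Q_\theta(u|x)=Q_0(u)+\tilde x'\mu+\sum_{l=1}^N(\tilde x'b_l)\,g_l(u),
\end{equation}
where the $g_l$ are smooth, with disjoint supports in a fixed compact subset of $(0,1)$. There is $\eta>0$, free of $n$ and $N$, such that the corresponding $\beta_\theta$ lies in $\cB_L$ whenever
\begin{equation}\label{small}
\norm\mu\le\eta,\qquad\sup_{x\in\cX}|\tilde x'b_l|\,\sup_u|g_l^{(j)}(u)|\le\eta\quad\text{for all $l$ and }0\le j\le s+1.
\end{equation}
Indeed, $\varphi_\theta$, $\varphi_\theta^{(1)}$ and $f_\theta^{(j)}(Q_\theta)$ for $j\le s$ are polynomials in $1/q_\theta$ and the first $s$ derivatives of $q_\theta$. They change by $O(\eta)$ on the compact set and not at all outside it. The same order applies to $\norm{\beta_\theta(1/2)}$, and $L_0<L$.

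Suppose that a direction in the parameter space moves $Q_\theta(u|x)$ at the rate $\tilde x_ig(u)$. Differentiating $F_\theta(Q_\theta(u|x)|x)=u$ shows that it moves $F_\theta(y|x)$ at the rate $-\tilde x_ig(u)\varphi_\theta(u|x)$, with $u=F_\theta(y|x)$. Differentiating in $y$, we obtain the score
\begin{equation}\label{sc}
-\tilde X_i\,[g\,\varphi_\theta(\cdot|X)]^{(1)}(U).
\end{equation}
It is centered because $\varphi_\theta$ vanishes at $0$ and $1$.

\head{Proof of Theorem 4} (a) Let $\beta_*\in\cB_{L_0}$ have information $J$. Choose $\Lambda$ with $\Lambda'J\Lambda=\Id$ and $\Lambda'\Omega\Lambda$ diagonal. The diagonal entries sum to $\tr(\Omega J^{-1})$. For $\theta\in[-A_1/\sqrt n,A_1/\sqrt n]^d$, the shifts $\beta_*+\Lambda\theta$ eventually lie in $\cB_L$, as $d=o(n)$. They share the same $J$, and the information for $\theta$ is $\Id$. By (R4), each $\theta_i$ has Bayes risk at least $[n(1+\pi^2/A_1^2)]^{-1}$. The Bayes risk in $\norm\cdot_\Omega^2$ is therefore at least $\tr(\Omega J^{-1})/[n(1+\pi^2/A_1^2)]$. Let $A_1\to\infty$.

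(b) and (c). Sufficiency in (b) follows from (a) and Theorem 3. For the rest, use \eqref{sub} with $N=1$, $b_1=b$ and $g_1=g$, where $g(\tau)=1$. Estimating $\beta_\theta(\tau)$ in $\norm\cdot_\Omega$ amounts to estimating $\mu+b$ in $\norm\cdot$. Give the coordinates of $\mu$ and $b$ the half-widths $A_1/\sqrt n$ and $A_2/\sqrt n$. Then $|\tilde x'b|\le\kappa A_2d/\sqrt n$. Condition \eqref{small} therefore holds eventually for every $A_2$ if $d^2/n\to0$, and for some $A_2>0$ along any subsequence on which $d^2/n$ is bounded.

The functions $\varphi_\theta-\varphi_0$ and $\varphi_\theta^{(1)}-\varphi_0^{(1)}$ vanish off the support of $g$ and are bounded by $C|\tilde x'b|$. As $\norm b\to0$, we have $\tr(\Omega J^{-1})=[1+o(1)]d/I_0$ uniformly in $\theta$. Take $\omega\in(0,1]$ and the direction with weights $1-\omega$ on $\mu_i$ and $\omega$ on the $i$th coordinate of $b$. By \eqref{sc} and convexity, its information is
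\[
\int_0^1\big\{[(1-\omega)\varphi_0+\omega g\varphi_0]^{(1)}\big\}^2\,\mathrm du+O(\norm b)\le(1-\omega)I_0+\omega I_g+o(1),
\]
where $I_g:=\int_0^1\{[g\varphi_0]^{(1)}\}^2\,\mathrm du$. Apply (R4) to each coordinate of $\mu+b$, sum, and let $n\to\infty$ and then $A_1\to\infty$. Along the sequence considered,
\begin{equation}\label{vt}
\liminf_n\Gamma_n(\tau)\ge\frac{I_0}{I_0-\omega(I_0-I_g)+\pi^2\omega^2/A_2^2}.
\end{equation}
The products $g\varphi_0$ can approximate, in the $L^2$ norm of the derivative, the tent function that vanishes at $0$ and $1$ and equals $\varphi_0(\tau)$ at $\tau$. Hence $\inf_gI_g=\varphi_0^2(\tau)/[\tau(1-\tau)]$, which is less than $I_0$ by \eqref{tent}. Taking $\omega=1$ and $A_2\to\infty$ in \eqref{vt} proves (c). If $d^2/n$ is bounded along a subsequence, fix $g$ with $I_g<I_0$ and an admissible $A_2$. For small $\omega$, the right-hand side of \eqref{vt} exceeds one, which proves necessity in (b).\done

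\head{Proof of the lower bound in Theorem 2} Projecting the first coordinate of an estimator on the linear functions of $x$ in $L^2(F_X)$ does not increase its loss. The prior in Theorem 4(a) does not depend on $\tau$, and so integrating over $\cT$ gives the lower bound $cd/n$.

It remains to treat $d^2\le n$. Let $N:=\lceil(n/d^2)^{1/(2s+1)}\rceil$. Use \eqref{sub} with $\mu=0$, taking for $g_l$ a fixed nonzero smooth bump whose argument is rescaled to the $l$th of $N$ equal subintervals of $\cT$. Give each coordinate of each $b_l$ the half-width $a:=c_1N^{-(s+1)}/d$. Then $|\tilde x'b_l|\le\kappa c_1N^{-(s+1)}$, and \eqref{small} holds for small $c_1$. By \eqref{sc}, each coordinate has information at most $CN$. Since $a^{-2}\le CnN$, (R4) bounds its Bayes risk from below by $c/(nN)$.

Truncate the second coordinate of the estimator to the range that Q1 and Q2 allow on $\cT$, and invert it. This gives an estimator of $q_\theta$ whose error is larger by at most a constant factor. The $dN$ functions $\tilde x_ig_l^{(1)}(u)$ are orthogonal in $L^2(F_X\otimes\mathrm du)$, with squared norms of order $N$. The coefficients of $q_\theta-Q_0^{(1)}$ on them are the coordinates of the $b_l$. By Bessel's inequality, the Bayes risk is at least $c\cdot dN\cdot N/(nN)=cdN/n$.\done

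\head{Proof of Proposition 1} Let $F_X^0$ be uniform on $\{1\}\times\{-1,1\}^{d-1}$. It has $\Omega=\Id$ and $\E\exp[(v'X)^2/4]\le\sqrt2$ for unit $v$. Put $z_0:=c_1N^{-(s+1)}$ with $c_1$ small. Let $\phi$ be smooth, with $\phi(z)=z$ for $|z|\le z_0$, $|\phi|\le2z_0$ and $|\phi^{(1)}|\le1$. Consider the auxiliary model with design $F_X^0$ and quantile function $Q_0(u)+\sum_l\phi(x'b_l)g_l(u)$. Its scores are those in \eqref{sc} multiplied by $\phi^{(1)}(X'b_l)$, so that the information bounds of the two preceding proofs remain valid.

For the first claim, take $N=1$, $g_1=g$ as in the proof of Theorem 4, and half-width $a=A_2/\sqrt n$. For the second, take $N=\lceil(n/(d\ln n))^{1/(2s+1)}\rceil$ bumps and $a=z_0/\sqrt{10d\ln n}$, so that again $a^{-2}\le CnN$. By (R4), the Bayes risks for $\theta=(b_1,\dots,b_N)$ in the auxiliary model are at least
\begin{equation}\label{aux}
\frac d{n[I_g+\pi^2/A_2^2+o(1)]}\qquad\text{and}\qquad\frac{cd}n,
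\end{equation}
respectively.

Let $\cX_\theta$ be the set of support points with $\max_l|x'b_l|\le z_0$. In both cases, Hoeffding's inequality and $d\ln n=o(n)$ give
\[
F_X^0(\cX_\theta^c)\le2N\exp[-z_0^2/(2da^2)]\le2n^{-4}.
\]
Let $P_\theta$ be the auxiliary distribution conditioned on $X\in\cX_\theta$. It is a linear QR model that satisfies Assumptions X and Q on $\cX_\theta$, and hence $P_\theta\in\mathcal P_n$. It has $\Omega=\Id+o(1)$ and, in the first case, $J=I_0\Id+o(1)$. The total variation distance between samples of size $n$ from the two distributions is at most $2n^{-3}$. Estimators of $\theta$ may be truncated to the support of the prior, which has bounded diameter. The bounds \eqref{aux} therefore hold under $P_\theta$ up to $O(n^{-3})$.

The first claim follows by letting $A_2\to\infty$ and minimizing over $g$. For the second, form a bounded estimator of $q$ as in the preceding proof. As $X'\beta_\theta^{(1)}(u)$ has bounded fourth moments under $F_X^0$ for $u\in\cT$, integrating the squared error against $F_X^0$ rather than the conditioned design changes it by $O(n^{-2})$. Bessel's inequality under $F_X^0$ then gives a risk of at least $cdN/n-O(n^{-2})$.\done

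\section{Technical proofs}

We begin with a deviation bound. Let $\zeta_i=\zeta(Y_i,X_i)$ satisfy $|\zeta|\le C/a$ and $\E[\zeta^2|X]\le C/a$ for some $a\in(0,1]$. For unit $v$ and $p\ge2$, we have $\E|\zeta(v'X)^2|^p\le p!\,C^pa^{1-p}$. We apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points. For any block of size $n_1\ge m$, this gives, with probability at least $1-n^{-12}$,
\begin{equation}\label{bern}
\Big\Vert\frac1{n_1}\sum_i\zeta_iX_iX_i'-\E[\zeta XX']\Big\Vert\le C\Big(\frac\delta{\sqrt a}+\frac{\delta^2}a\Big).
\end{equation}
As $X$ contains an intercept, the case $\zeta=1$ gives $\norm{\bar X-\E X}\le C\delta$.

\head{Proof of Lemma 1} Fix $t\in\cG$ and drop it from the notation. Center the standard QR objective function at its value at $\beta$. Its expectation has zero gradient at $\beta$ and Hessian $\E[XX'f(X'b|X)]$, which is within $C\norm{b-\beta}$ of $D$. The expectation is thus at least $cr^2$ on the sphere $\norm{b-\beta}=r$, for small $r$.

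Let $\varepsilon_i$ be independent random signs. The check function is 1-Lipschitz. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the largest deviation of the centered objective function from its mean on this sphere has $L^p$ norm at most
\[
4r\Big(\E\Big\Vert\frac1m\sum_i\varepsilon_iX_i\Big\Vert^p\Big)^{1/p}\le Cr\sqrt{(d+p)/n}.
\]
With $p=12\ln n$, Markov's inequality bounds this deviation by $Cr\delta$ with probability at least $1-n^{-12}$. If $r$ is a large multiple of $\delta$, the centered objective function is then positive on the sphere. By convexity, $\Delta:=\tilde\beta-\beta$ satisfies $\norm\Delta\le C\delta$.

Next, $H(b):=\E\widehat H(b)=\E[XX'\int k(z)f(X'b-hz|X)\,\mathrm dz]$ satisfies
\begin{equation}\label{hess}
\norm{H(b)-D}\le C(h+\norm{b-\beta}).
\end{equation}
Apply \eqref{bern} with $a=h$, conditionally on the first block. Since $\delta/\sqrt h=h$, we obtain $\norm{\widehat H(\tilde\beta)-D}\le Ch$ and hence $\norm{\widehat H(\tilde\beta)^{-1}-D^{-1}}\le Ch$. Let $\cE$ be the event on which these bounds hold for all $t\in\cG$, together with the bound on $\bar X$. As $\cG$ has $o(n)$ points, $\Pr(\cE^c)\le n^{-10}$. Part (i) follows from $D\beta^{(1)}=\E[X\varphi q]=\E X$.

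For (ii), Assumptions K and Q2 give
\[
\norm{S(\beta)}=\Big\Vert\E\Big[X\int k(z)\{F(X'\beta-hz|X)-t\}\,\mathrm dz\Big]\Big\Vert\le Ch^3\le Ch\delta.
\]
As $H$ is the derivative of $S$, it follows from \eqref{hess} that $\norm{S(\tilde\beta)-D\Delta}\le Ch\delta$ on $\cE$. Let $V:=\widehat S(\tilde\beta)-S(\tilde\beta)-W$, which is a centered iid average given the first block. For nonrandom $\Delta$,
\[
\E\Big[\Big\{K\Big(\frac{X'(\beta+\Delta)-Y}h\Big)-K\Big(\frac{X'\beta-Y}h\Big)\Big\}^2\,\Big|\,X\Big]\le(X'\Delta)^2\sup_y\E[k_h^2(y-Y)|X]\le\frac{C(X'\Delta)^2}h.
\]
Conditioning on the first block, we get $\E[\norm V^2\ind(\cE)]\le C(d/n)\delta^2/h\le C\delta^{10/3}$. Also, $\E\norm W^2\le C\delta^2$. Finally, \eqref{newton} gives
\[
\check\beta-\beta-\xi=\big[D^{-1}-\widehat H(\tilde\beta)^{-1}\big](D\Delta+W)-\widehat H(\tilde\beta)^{-1}\big[V+S(\tilde\beta)-D\Delta\big].
\]
On $\cE$, its norm is at most $C(h\delta+h\norm W+\norm V)$. This proves (ii), since $h^2\delta^2=\delta^{10/3}$.\done

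\head{Proof of Lemma 2} Suppose that $|\zeta(Y,X)|\le\bar\zeta(U)$, and let $\Lambda$ be a nonrandom matrix. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4) give the first inequality in
\begin{align}
\E\sup_{b\in T}\Big(\frac1m\sum_ib'\Lambda\{\zeta_iX_i-\E[\zeta X]\}\Big)^2&\le4\,\E\sup_{b\in T}\Big(\frac1m\sum_i\varepsilon_i\bar\zeta(U_i)\,b'\Lambda X_i\Big)^2\notag\\
&\le\frac Cm\norm\Lambda^2\,\E[\bar\zeta^2(U)]\,w^2(T).\label{mult}
\end{align}
For the second, condition on the $U_i$, which are independent of the $X_i$. The vectors $\varepsilon_iX_i$ are independent, centered and sub-Gaussian, so that (R3) applies with $\sigma^2=C\norm\Lambda^2m^{-2}\sum_i\bar\zeta^2(U_i)$.

Let $\zeta^t:=K((X'\beta(t)-Y)/h)-t$. Since $f\le L$, the inequality $|U-t|>Lh$ implies $|Y-X'\beta(t)|>h$, and hence $\zeta^t=\ind(U\le t)-t$. As $a\ge h$,
\[
|\zeta^{t_1}-\zeta^{t_2}|\le\bar\zeta(U):=a+C\,\ind\big(|U-t_1|\le(1+L)a\big),\qquad\E[\bar\zeta^2(U)]\le Ca.
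\]
Now write
\[
\xi(t_2)-\xi(t_1)=D^{-1}(t_1)[W(t_1)-W(t_2)]+[D^{-1}(t_1)-D^{-1}(t_2)]W(t_2).
\]
Apply \eqref{mult} to the first term with this $\bar\zeta$. For the second, $\varphi^{(1)}$ is bounded on $\cT_M\times\cX$, so that $\norm{D^{-1}(t_1)-D^{-1}(t_2)}\le Ca$. Applying \eqref{mult} with a constant $\bar\zeta$ completes the proof.\done

\head{Proof of Lemma 3} The error $z:=\widehat b-b_0$ lies in $2r\B$, and the optimality condition of the projection gives $\norm z^2\le V'z$. In particular, $\E\norm z^2\le\E\norm V^2\le\sigma^2w^2(B_2)\le\sigma^2d$.

Let $a>0$ and $T:=2r\B\cap aB_2$. If $\norm z>a$, then $az/\norm z\in T$ and $a\norm z\le\sup_{b\in T}V'b$. Hence
\[
\E\norm z^2\le a^2+\sigma^2w^2(T)/a^2.
\]
Theorem 1, together with the trivial bound by $\nu$ when $\nu<2$, shows that $w(\B\cap\nu d^{-1/2}B_2)\le C\nu^{5/7}$ for all $\nu>0$. By scaling, $w(T)\le Cr(a\sqrt d/r)^{5/7}$. Set $\lambda:=\sigma d/r$ and $a:=\sigma\sqrt d\,\lambda^{-2/9}$. Then $w(T)\le C\sigma d\,\lambda^{-4/9}$, and both terms above are at most $C\sigma^2d\,\lambda^{-4/9}$.\done

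\end{document}
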